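\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}

\title{Guarding a Translating Deck with Slow Attached Defenders: A Critical Speed for the Team Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a target-guarding game in which unit-speed defenders with capture radius $r$ are attached to a flat convex target of dimension $d\ge2$. The target translates in its own plane with a constant velocity of magnitude $v_T$, one attacker of speed $v_A$ tries to land on it, and the defenders choose their initial positions. We ask how the smallest winning team grows as $r\to0$ when the attacker can outrun the defenders. We prove that there is a critical attacker speed, independent of the shape of the target. Below it the team size is $r^{-1+o(1)}$, as for a line segment, and above it a strictly larger power of $1/r$ is needed. The critical speed equals $1$ if $v_T\ge1$, but it lies in $(1,\sqrt2]$ for a stationary target. Specifically, when $v_A+v_T$ exceeds $1$ by at most a very small constant depending on $d$, a team of optimal order $1/r$ wins by reusing the defenders that the attacker leaves behind. At every speed the growth exponent is less than $d$, and the gap has exact order $1/v_A$ for large $v_A$. As an application, $O(m^{1.478})$ guards can cover a spy of speed $2$ on the $m\times m$ grid.
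\end{abstract}

\section{INTRODUCTION}

Target guarding is a differential game, going back to Isaacs \cite{Isaacs}, in which defenders try to stop an attacker from reaching a region. In \emph{perimeter-defense} games the defenders are confined to the boundary of that region \cite{Review,Team}. Das, Dorothy, Bell and Shishika \cite{Das} let the target move. They solved the game for a translating line segment that carries one attached defender, and they proposed more practical shapes and larger teams as the next step.

The solution in \cite{Das} assumes that the defender can outrun the attacker along the target. One well-placed defender then suffices, because it can stay aligned with the attacker. The assumption fails when either the attacker or the target is fast, and the first question becomes how many defenders are needed. On a curve this number is inversely proportional to the capture radius $r$. Otte and Gro\ss{} \cite{Otte} give a closed form for a closed perimeter. On a surface, such as the deck of a ship, a straight run forces order $1/r$ defenders, while a static cover uses order $1/r^2$.

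The closest earlier work concerns the \emph{spy game} on graphs, where slow guards must stay near a fast spy. Cohen et al.\ \cite{Spy} showed that the $m\times m$ grid requires $\Omega(m^{1+\beta})$ guards for some $\beta>0$. A subquadratic bound for the relaxation with divisible guards was obtained in \cite{SpyLP}. For indivisible guards, Gillott \cite{Gillott} answered a question of Bollob\'as and Leader by showing that order $m^{1.999}$ suffice against speed $2$. The lower bounds for grids suggest that any speed advantage makes a surface polynomially harder to guard than a line. We show that this is false in Euclidean space, and that the motion of the target changes the answer.

For one attacker and a convex target of dimension $d\ge2$ translating in its own plane, the contributions are:
(i) a strategy that wins with the optimal order $1/r$ of defenders when the attacker's relative speed exceeds theirs by a sufficiently small constant;
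(ii) the existence of a critical speed at which the growth exponent leaves $1$, with its exact value when the target is at least as fast as the defenders; and
(iii) explicit bounds on the exponent, which determine the order of its gap to $d$ for a fast attacker and lower the grid exponent $1.999$ to $1.478$.
We do not determine the critical speed for slower targets, or the exact exponent above it.

\section{PROBLEM FORMULATION}\label{sec:form}

The target, or \emph{deck}, is a compact convex set $\T\subset\RR^d$, $d\ge2$, with nonempty interior and diameter $L$. It lies in a hyperplane of $\RR^{d+1}$ and translates with constant velocity $w\in\RR^d$, where $|w|=v_T$. The physical case is $d=2$, and the segment of \cite{Das} corresponds to $d=1$.

We work in the target frame, with the origin in $\T$. The attacker has horizontal position $x_A\in\RR^d$ and height $h$, and the $N$ defenders have positions $x_i\in\T$. The dynamics are
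\begin{equation}
|\dot x_A+w|^2+\dot h^2\le v_A^2,\qquad |\dot x_i|\le1 .
\end{equation}
The attacker starts anywhere off the deck. The game ends at the first time $t_f$ with $h=0$ and $x_A\in\T$. The defenders win if it never ends, or if the miss-distance satisfies
\begin{equation}
\min_i|x_A(t_f)-x_i(t_f)|\le r .
\end{equation}

All strategies are nonanticipative: the defenders' positions up to time $t$ depend only on the attacker's trajectory up to time $t$. In particular, the defenders deploy after seeing where the attacker starts. The \emph{game of kind} is decided by $N^*(r)$, the least $N$ for which some strategy wins against every trajectory. Its growth exponents are
\begin{equation*}
\alpha_-=\liminf_{r\to0}\frac{\log N^*(r)}{\log(1/r)},\quad
\alpha_+=\limsup_{r\to0}\frac{\log N^*(r)}{\log(1/r)} .
\end{equation*}
Both are nondecreasing in $v_A$.

Let $B(p,\ell)$ denote a closed ball in $\RR^d$, and let $B_\ell=B(0,\ell)$. A path in $\RR^d$ is \emph{admissible} if its velocity lies in $U:=B(-w,v_A)$. Its speed is then at most
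\begin{equation}
\nu:=v_A+v_T .
\end{equation}
Choose a unit vector $e$ with $w=-v_Te$, parallel to a diameter of $\T$ if $v_T=0$. A team \emph{tracks} a path within $r$ if at every time some member is within $r$ of the current point of the path.

The nearest-point projection onto $\T$ is $1$-Lipschitz. We may therefore design defender trajectories in all of $\RR^d$ and project them afterwards. The projection $z$ of $x_A$ is called the \emph{shadow}. It satisfies $|\dot z|\le\nu$ and $|z|\le L$, and tracking it within $r$ wins the game. Two cases are immediate.
\begin{itemize}
\item If $\nu\le1$, one defender stays on the shadow, so $N^*(r)=1$. This is the counterpart of the speed assumption in \cite{Das}.
\item If $v_A\le1$, the component of $x_A$ orthogonal to $e$ has speed at most $1$. A row of defenders parallel to $e$, with spacing $2r$, can copy it. Hence
\begin{equation}\label{eq:row}
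N^*(r)\le\lceil L/(2r)\rceil .
\end{equation}
\end{itemize}

\section{ATTACKER-WIN SCENARIO}

This section gives conditions under which every defender strategy is beaten. The attacker flies just above the deck and threatens to land at any moment.

\begin{lemma}\label{lem:hover}
Let $r'>r$, and let $K$ be a compact subset of the interior of $\T$. Then $N^*(r)$ defenders can track every admissible path in $K$ within $r'$.
\end{lemma}

\begin{proof}
Apply a winning strategy to an attacker that follows the path at a small fixed height $h$. At any time $t$ this attacker could descend with $\dot x_A=-w$ and land on $\T$ at time $t+h/v_A$. By nonanticipation, some defender is within $r+(1+v_T)h/v_A$ of $x_A(t)$ at time $t$.
\end{proof}

Suppose that two admissible paths $x,x'$ of durations $T,T'$ agree on $[0,\tau]$. Their \emph{margin} is
\begin{equation}
|x(T)-x'(T')|-(T-\tau)-(T'-\tau).
\end{equation}
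A defender has the same position at time $\tau$ in both plays. If the margin exceeds $2r'$, it cannot finish within $r'$ of both endpoints. Lemma~\ref{lem:hover} therefore gives the following counting principle.

\begin{lemma}\label{lem:sep}
If $m$ admissible paths in the interior of $\T$ have pairwise margins greater than $2r$, then $N^*(r)\ge m$.
\end{lemma}

\subsection{Straight Attacks}

Let $L_e$ be the length of the longest chord of $\T$ parallel to $e$. The familiar one-dimensional bound \cite{Spy,Otte} takes the following form.

\begin{theorem}[Straight Attack]\label{thm:straight}
If $\nu>1$, then $N^*(r)\ge(\nu-1)L_e/(2\nu r)$.
\end{theorem}

\begin{proof}
Run with velocity $\nu e$ along an interior segment of length close to $L_e$. The runs stopped at times $T<T'$ have margin $(\nu-1)(T'-T)$. Apply Lemma~\ref{lem:sep} to stopping times spaced slightly more than $2r/(\nu-1)$ apart.
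\end{proof}

\subsection{Branching Attacks}

Stronger bounds come from repeating a branching pattern at smaller and smaller scales, in the spirit of the grid bound in \cite{Spy}. We write $y_+=\max\{y,0\}$.

\begin{theorem}[Branching Attack]\label{thm:branch}
\mbox{}
\begin{enumerate}
\item[(a)] If $v_A^2>1+(1-v_T)_+^2$, then $\alpha_->1$.
\item[(b)] If $s:=v_A-v_T>\sqrt d$, then
\begin{equation}
\alpha_-\ge\frac{d}{1-\log_2(1-\sqrt d/s)} .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Take a pattern of $m$ admissible paths from the origin and a ratio $\lambda\le1/2$. Form $m^k$ paths by concatenating $k$ paths of the pattern, with piece $i=0,\dots,k-1$ scaled by $\lambda^i$ in space and time. After a translation and a scaling independent of $k$, they all lie in the interior of $\T$. If their margins are at least a positive constant times $\lambda^k$, Lemma~\ref{lem:sep} gives
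\begin{equation}\label{eq:dim}
\alpha_-\ge\log m/\log(1/\lambda).
\end{equation}

(a) Choose $b>1$ with $b^2+(b-v_T)_+^2\le v_A^2$, and a unit vector $e'\perp e$. The velocities $a_\pm=\max\{b,v_T\}e\pm be'$ lie in $U$, and for all real $p,q$,
\begin{equation*}
|pa_++qa_-|\ge b\max\{|p+q|,|p-q|\}=b(|p|+|q|).
\end{equation*}
Use $(p,q)$ as coordinates. A staircase on which both coordinates are nondecreasing is an admissible path whose duration is its $\ell^1$ length.

Fix $\theta\in(0,1]$ with $g:=b-1-2\theta>0$, and a large integer $J$. The pattern is a comb. Its base joins $(0,0)$ to $(1,0)$. For $1\le j\le J$, a tooth of height $\theta2^{-j}$ rises from each odd multiple of $2^{-j}$ on the base. Mark the points of the teeth whose heights are positive multiples of $\delta=\theta2^{-J}$. There are $m=J2^{J-1}$ marks, and the pattern consists of the paths from $(0,0)$ to the marks. Each has length at most $2$.

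Consider two marks at $\ell^1$ distance $D\ge\delta$ and at distance $D'$ along the comb. On one tooth, $D'=D$. On different teeth, $D'-D$ is twice the smaller height, and this height is at most $\theta$ times the distance between the teeth. Thus $D'\le(1+2\theta)D$, and $bD-D'\ge g\delta$.

Set $\lambda=g\delta/(16(b+1))$. If two concatenations first differ in piece $i$, the later pieces of each have total length at most $4\lambda^{i+1}$. Their margin is at least
\begin{equation*}
\lambda^i\bigl(g\delta-8(b+1)\lambda\bigr)=8(b+1)\lambda^{i+1}\ge\lambda^k .
\end{equation*}
Since $m\lambda=Jg\theta/(32(b+1))>1$ for large $J$, \eqref{eq:dim} gives $\alpha_->1$.

(b) Every velocity of norm $s$ lies in $U$. Let the pattern consist of straight runs at speed $s$ from the center of a unit cube to the centers of its $2^d$ corner cubes of side $\lambda$. Two concatenations that first differ in piece $i$ end at least $(1-2\lambda)\lambda^i$ apart. Each lasts at most $\lambda^i\sqrt d/(2s)$ after they separate. So \eqref{eq:dim} applies for every $\lambda<(1-\sqrt d/s)/2$.
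\end{proof}

\section{DEFENDER-WIN SCENARIO}

This section constructs two strategies. The first matches the order of Theorem~\ref{thm:straight} when $\nu$ is close to $1$, and the second works at every speed.

\subsection{Slightly Faster Attacker}

Let $\nu=1+\varepsilon$ with $\varepsilon>0$. During a straight run, a stream of defenders must pass the attacker from front to back. Because the attacker may turn, reserves must also surround it at every distance between $r$ and $L$. Surrounding an evader is the classical device in equal-speed pursuit \cite{Pshenichnyi}, but here the reserves fall behind and must be renewed. Renewing them from the incoming stream loses a fixed fraction at each scale, which costs a power of $1/r$. We instead renew them from the outgoing stream, so that the flow is the same at all scales.

\subsubsection{Tokens and Trips}

Fix a set $\Omega$ of $n$ unit vectors such that every unit vector is within $1/18$ of one of them. For almost every $t$, the \emph{heading} is the first element of $\Omega$, in a fixed order, within $1/18$ of $\dot z/|\dot z|$. If $\dot z=0$, it is the first element of $\Omega$. Put $\kappa=162$ and
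\begin{equation}\label{eq:const}
G=n^2(n+8),\quad M=8Gn\kappa,\quad \varepsilon_d=\frac1{128M},
\end{equation}
and assume $\varepsilon\le\varepsilon_d$.

A \emph{token} is a virtual point $z+x$, described by its \emph{offset} $x$ from the shadow. It \emph{holds} when $\dot x=0$. A \emph{trip of size $\ell$} under a set of headings $c\subset\Omega$ changes the offset by a vector $\Delta$ with
\begin{equation}\label{eq:trip}
|\Delta|\le9\ell,\qquad \Delta\cdot\omega\le-\ell\quad\text{for all }\omega\in c .
\end{equation}
The token moves with $\dot x=\Delta/(\kappa\ell)$, only at times when the heading is in $c$, and holds in between. The trip is complete after a total moving time $\kappa\ell$. Tokens will only hold or make trips, which may be left unfinished.

Each token has one defender, who follows the curve traced by $z+x$ and moves at unit speed whenever it is behind. The \emph{lag} $\Lambda$ is the length of curve between them. With $f=|\dot z+\dot x|-1$, it is given by the usual formula for a backlog:
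\begin{equation}\label{eq:lag}
\Lambda(t)=\max\Bigl\{\Lambda(t_0)+\int_{t_0}^tf,\ \max_{t_0\le s\le t}\int_s^tf\Bigr\}.
\end{equation}

\begin{lemma}\label{lem:lag}
Over a time interval of length at most $M\ell$, the lag grows by at most $\varepsilon M\ell$. If the interval contains a complete trip of size $\ell$ and the initial lag is at most $\ell/8$, then the final lag is at most $\varepsilon M\ell$.
\end{lemma}

\begin{proof}
A holding token has $f\le\varepsilon$. For a moving token, \eqref{eq:trip} gives $|\dot x|^2\le1/(2\kappa)$ and $\dot z\cdot\dot x\le-|\dot z|/(2\kappa)$. Hence
\begin{equation*}
|\dot z+\dot x|^2\le|\dot z|^2-\frac{|\dot z|}{\kappa}+\frac1{2\kappa}\le1-\frac1{4\kappa}.
\end{equation*}
By convexity, the last inequality need only be checked at $|\dot z|=0$ and $|\dot z|=\nu$, where we use $\nu^2\le1+1/(4\kappa)$. Thus $f\le-1/(8\kappa)$ while the token moves, and a complete trip contributes at most $-\ell/8$ to $\int f$. Both claims follow from \eqref{eq:lag}.
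\end{proof}

\subsubsection{One Relay}

A \emph{relay of size $\ell$} manages a bounded number of tokens with offsets in $B_{8\ell}$. It has at most $n$ \emph{inner ports}, which are given points of $B_\ell$, and the \emph{outer ports} $8\ell\omega$, $\omega\in\Omega$. To make a \emph{request} is to name a port and hand over a token. To \emph{answer} it is to hand back a token whose offset is that port.

The relay works in \emph{rounds} of length $n\kappa\ell$. At the start of each round:
\begin{itemize}
\item it receives one request for an inner port, with a token in $B_\ell$, which it must answer at the end of that round;
\item it makes one request for an outer port, which is answered exactly eight rounds later.
\end{itemize}
Answers are processed before simultaneous requests.

\begin{lemma}\label{lem:relay}
A relay that starts with $3G$ suitably placed tokens can operate forever, for any headings and any incoming requests. Every token it gives as an answer has completed a trip of size $\ell$ during its stay, and no token stays for more than $7G+2$ rounds.
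\end{lemma}

\begin{proof}
Call two headings \emph{far} if $|\omega-\xi|>1/2$, and \emph{near} otherwise. For far headings put $p(\xi,\omega)=(\omega-\xi)/|\omega-\xi|$, so that
\begin{equation}\label{eq:p}
p(\xi,\omega)\cdot\omega>1/4,\qquad p(\xi,\omega)\cdot\xi<-1/4 .
\end{equation}
This direction is behind the attacker under heading $\xi$ and ahead of it under heading $\omega$.

\emph{State.} Group the rounds into \emph{epochs} of $2G$ rounds. Each epoch has an \emph{axis} $\xi\in\Omega$, which partitions $\Omega$ into at most $n$ \emph{classes}. The headings near $\xi$ form the near class, whose \emph{home port} is $8\ell\xi$. Each heading $\omega$ far from $\xi$ forms a class of its own, with home port $8\ell\omega$.

Every class has a first-in-first-out \emph{queue}. An entry is either a token or an unanswered request, which becomes a token when it is answered. The following holds at the start of each epoch.
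\begin{itemize}
\item[(I)] The near queue has between $8$ and $n+8$ entries, all at one port $8\ell\xi'$ with $\xi'$ near $\xi$. The queue of each far heading $\omega$ has $n+8$ tokens at $8\ell p(\xi,\omega)$.
\end{itemize}
For each class $c$ and inner port $q$ there is a \emph{lane} $(c,q)$, which contains at most one token and is empty at the start of an epoch. Spare tokens hold in a first-in-first-out \emph{pool}. Initially we arrange (I) for any axis and put the remaining tokens in the pool.

\emph{One round.} On a request for $q$, the relay acts as follows.
\begin{enumerate}
\item The first tokens that come with requests in an epoch become \emph{recruits}, $n+8$ for each ordered pair $(\omega,\omega')$ of far headings. This takes at most $G$ rounds, and later ones join the pool. A recruit for $(\omega,\omega')$ makes a trip to $8\ell p(\omega,\omega')$, moving whenever the heading is $\omega$.
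\item Each empty lane $(c,q)$ is filled with the head of the queue of $c$.
\item If this is the first request for $q$ in the epoch, let $c_0$ be the near class. Otherwise exactly one lane to $q$ was empty, by step 4, and $c_0$ is its class. The relay requests the home port of $c_0$, hands over the head of the pool, and appends the request to the queue of $c_0$.
\item The token in each lane $(c,q)$ begins or resumes a trip to $q$, moving whenever the heading is in $c$. As soon as one has arrived, they all hold. That token is the answer, with ties broken arbitrarily. The others remain in their lanes.
\end{enumerate}

These motions satisfy \eqref{eq:trip}. For recruits this follows from \eqref{eq:p}. A token from the queue of $c$ starts at $8\ell u$ for a unit vector $u$, and it suffices that $u\cdot\omega\ge1/4$ for all $\omega\in c$. For a far class $\{\omega\}$, $u$ is $p(\xi,\omega)$ or $\omega$. For the near class, $u$ is $\xi'$ or $\xi$, so $|u-\omega|\le1$ and $u\cdot\omega\ge1/2$. In every round the heading spends time at least $\kappa\ell$ in some class, so step 4 produces an answer.

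Step 2 always finds a token. During an epoch the near queue keeps its length, and each far queue loses at most one entry per inner port. All lengths therefore stay between $8$ and $n+8$. A queue gives up at most one entry per round, so an appended request is taken at least eight rounds later, when it has been answered.

\emph{End of an epoch.} In the last $G$ rounds, some class $c^*$ supplies at least $G/n\ge2n+8$ answers. At most $n$ of these tokens were already in lanes before those rounds. Hence at least $n+8$ tokens left its queue and completed their trips within them. This has two consequences.

First, no initial entry remains in the queue of $c^*$, so all its entries are at its home port. Second, only one lane of a class moves at a time, so the heading was in $c^*$ for time at least $n\kappa\ell$ during these rounds. Some $\omega^*\in c^*$ was thus the heading for time at least $\kappa\ell$. All recruits for the pairs $(\omega^*,\omega')$ have therefore arrived.

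Take $\omega^*$ as the new axis, the queue of $c^*$ in its present order as the new near queue, and these recruits as the new far queues. The direction of the home port of $c^*$ is near $\omega^*$, so (I) holds again. All other tokens join the pool, as do later answers to discarded entries.

\emph{Counting.} The number of tokens plus unanswered outgoing requests is always $3G$ or $3G+1$. At most $G+n(n+8)+n^2+8\le2G$ of these are recruits, queue entries, tokens in lanes or discarded requests. So the pool is never empty, and a token leaves it within $3G+2$ rounds. A token kept out of the pool at the end of an epoch becomes an initial queue entry, and no initial entry is kept again. Each token thus spends at most $4G$ rounds outside the pool.
\end{proof}

\subsubsection{A Tree of Relays}

A relay makes exactly one request for each request that it answers. We can therefore stack relays without any loss.

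\begin{theorem}[Slightly Faster Attacker]\label{thm:linear}
If $1<\nu\le1+\varepsilon_d$, then
\begin{equation}
N^*(r)\le C_d\Bigl(1+\frac{(\nu-1)L}{r}\Bigr)\quad\text{for all }r>0,
\end{equation}
where $C_d$ depends only on $d$. For a stationary deck this is optimal up to a factor depending only on $d$.
\end{theorem}

\begin{proof}
Let $\ell_0=r/(2\varepsilon M)$ and $\ell_j=8^j\ell_0$. Let $k\ge0$ be least with $\ell_k\ge16L$. Use $8^j$ relays of size $\ell_j$ for $0\le j\le k$. A relay of size $\ell_j$, $j<k$, sends its requests in rotation to eight relays of size $\ell_{j+1}$ that serve it alone. Their inner ports are its outer ports, and one of their rounds lasts eight of its own. The timing is therefore as required.

The first round of a relay starts with its first request. By induction on $j$, this comes less than one of its rounds after time $0$. Its tokens hold until then, and all initial lags are zero. Every stay in a relay of size $\ell$ thus lasts at most $8G$ rounds, that is, time $M\ell$.

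The smallest relay has the single inner port $0$. One further token, the \emph{active} token, holds at offset $0$. In each round it is replaced by the answer and handed over with the next request. One extra token is used for the request at time $0$.

The requests of the largest relays are answered directly. When such a relay names a port $q$, the token it hands over is deleted. Its defender walks to the point $q\in\RR^d$ and waits. Eight rounds later a new token is created at $z+q$, and its curve is taken to begin with the segment from $q$. Its lag is $|z|\le L\le\ell_k/16$.

We claim, by induction over the handovers, that each token enters a relay of size $\ell$ with lag at most $\ell/16$. By Lemma~\ref{lem:lag} and $\varepsilon M\le1/128$, such a token has lag at most $\ell/8$ throughout its stay, and at most $\varepsilon M\ell$ if it leaves as an answer. There are four ways to enter.
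\begin{itemize}
\item A token from a relay of size $\ell/8$ has lag at most $\ell/64$.
\item An answer from a relay of size $8\ell$ has lag at most $8\varepsilon M\ell\le\ell/16$.
\item The active token was an answer one round earlier, or is an initial token. Its lag is at most $2\varepsilon M\ell_0\le\ell_0/16$.
\item A new token has lag at most $\ell_k/16$. Its defender reached $q$ in time, since the walk has length at most $L+16\ell_k+\ell_k/8<8n\kappa\ell_k$.
\end{itemize}
This proves the claim. The defender of the active token is always within $2\varepsilon M\ell_0=r$ of the shadow. All decisions depend only on the past of $z$, so the strategy is nonanticipative and wins. The team has size
\begin{equation*}
2+3G\sum_{j=0}^k8^j\le2+6G\max\{1,\,256M\varepsilon L/r\}.
\end{equation*}
Optimality follows from Theorem~\ref{thm:straight}, since $L_e=L$ when $v_T=0$.
\end{proof}

The constants have not been optimized, and $\varepsilon_d$ is extremely small. For $d=2$ one can take $n=57$, which gives $\varepsilon_2\approx5\times10^{-13}$. What matters below is that $\varepsilon_d$ does not depend on $r$.

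\subsection{Attacker of Arbitrary Speed}

We first show that a strategy at one resolution can be iterated to all resolutions. Teams of subteams are also used in \cite{Gillott}. The version below allows multiple coverage, which lets us turn a continuous density into indivisible defenders.

\subsubsection{Composition Across Scales}

Fix $\eta\in(0,1)$. An \emph{$(N,k,R)$-scheme} is a nonanticipative strategy for $N$ points of speed at most $1-\eta$, called \emph{guides}. It must keep at least $k\ge1$ guides within distance $1$ of $y(t)$, for every path $y:[0,R]\to\RR^d$ with $y(0)=0$ and $\dot y\in U+B_\eta$.

\begin{lemma}\label{lem:comp}
Fix $\eta$ and $\alpha>0$. If there are $(N,k,R)$-schemes with $N/k\le R^\alpha$ for arbitrarily large $R$, then $\alpha_+\le\alpha$ for every deck.
\end{lemma}

\begin{proof}
Let $W=5\nu+8$. In a \emph{mission of size $\ell$} at $p$, a team starts at time $0$ from arbitrary points of $B(p,2\ell)$. It must have a member within $r$ of $x_A(t)$ whenever $W\ell\le t\le(W+1)\ell$ and $x_A(t)\in B(p,\ell)$. Let $Q(\ell)$ be the least sufficient team size. Clearly $Q(\ell)=1$ for $\ell\le r/3$.

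Take a scheme with $R\ge4W$ and put $\ell'=2\ell/R$. We show that
\begin{equation}\label{eq:rec}
Q(\ell)\le CN\lceil Q(\ell')/k\rceil,
\end{equation}
where $C\ge1$ depends only on $d$, $\nu$ and $\eta$.

Guides that start farther than $(\nu+2)R$ from the origin are useless, so we delete them. Scale the scheme by $\ell'$, so that it has accuracy $\ell'$ and duration $2\ell$. Choose an $(\eta\ell/2)$-net $P$ of $B(p,(1+2\nu)\ell)$ and an $\ell'$-net $O$ of $B_{\nu(W+1)\ell'}$. Their sizes are bounded in terms of $d,\nu,\eta$.

For each $p_0\in P$ and $o\in O$, set up a copy of the scheme translated by $p_0+o$. Attach to each guide $S=\lceil3(W+1)/\eta\rceil+1$ groups of $\lceil Q(\ell')/k\rceil$ defenders. Each defender is within $(5\nu+7)\ell$ of its guide's initial position, and reaches it by time $t_1=(W-1)\ell$.

If $x_A(t_1)\notin B(p,(1+2\nu)\ell)$, nothing is required. Otherwise choose $p_0\in P$ within $\eta\ell/2$ of $x_A(t_1)$, and for $t\ge t_1$ put
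\begin{equation*}
y(t)=x_A(t)+\bigl(1-2(t-t_1)/\ell\bigr)_+\bigl(p_0-x_A(t_1)\bigr).
\end{equation*}
This path starts at $p_0$, has velocity in $U+B_\eta$, and equals $x_A$ from time $t_2=t_1+\ell/2$ on. Run the copy $(p_0,o)$ against $y+o$, for each $o\in O$.

At each time $t=t_2+i\ell'$, $i=0,1,\dots$, and for each $o$, there are $k$ guides within $\ell'$ of $x_A(t)+o$. Each releases one group, and together these groups perform a mission of size $\ell'$ at $x_A(t)+o$. By the choice of $O$, the missions launched at time $t$ track the attacker throughout $[t+W\ell',t+(W+1)\ell']$. Since $W\ell'\le\ell/2$, these intervals cover $[W\ell,(W+1)\ell]$.

After its mission, a defender is within $2(W+1)\ell'$ of its guide and rejoins it within time $2(W+1)\ell'/\eta$. So $S$ groups per guide suffice, and \eqref{eq:rec} follows.

By \eqref{eq:rec}, the quantity $\max\{Q(\ell),k\}$ grows by a factor of at most $2CR^\alpha$ when $\ell$ is multiplied by $R/2$. To guard $\T\subset B_L$, launch a mission of size $L$ at the origin every $L$ time units. This takes $\lceil2(W+1)\rceil$ teams in rotation. Start at time $-WL$, extending $x_A$ backward with velocity $-w$. This determines the initial deployment. Consequently
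\begin{equation*}
\alpha_+\le\log(2CR^\alpha)/\log(R/2),
\end{equation*}
and we let $R\to\infty$.
\end{proof}

\subsubsection{An Invariant Density}

As in the fractional grid strategy of \cite{SpyLP}, we seek a density that decays as a power of the distance to the attacker. Fix $\mu\in(0,1)$. When the tracked point has velocity $a$, give a guide at offset $x$ from it the velocity
\begin{equation}\label{eq:mirror}
u=-\mu a+\frac{2\mu V}{1+|x|^2},\qquad V=|x|^2a-(a\cdot x)x .
\end{equation}
The component of $a$ along $x$ is multiplied by $-\mu$, and the orthogonal component by a number in $[-\mu,\mu]$. Thus $|u|\le\mu|a|$. A distant guide moves like a slowed mirror image of the attacker.

The offset obeys $\dot x=u-a$. Let $\rho=(1+|x|^2)^{-\beta/2}$. Since $V\cdot x=0$ and $\operatorname{div}V=(1-d)\,a\cdot x$, we have
\begin{equation}\label{eq:div}
\operatorname{div}\bigl(\rho(u-a)\bigr)=\frac{\rho\,a\cdot x}{1+|x|^2}\bigl[(1+\mu)\beta-2\mu(d-1)\bigr].
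\end{equation}
For $\beta=2\mu(d-1)/(1+\mu)$, the flow of offsets therefore preserves the measure $\rho\,dx$, whatever the attacker does.

\begin{theorem}[Arbitrary Speed]\label{thm:mirror}
If $\nu>1$, then
\begin{equation}
\alpha_+\le d-\frac{2(d-1)}{\nu+1}=1+(d-1)\frac{\nu-1}{\nu+1}.
\end{equation}
\end{theorem}

\begin{proof}
Take $\mu=(1-\eta)/(\nu+\eta)$, so that guides obeying \eqref{eq:mirror} with $a=\dot y$ have speed at most $1-\eta$. Fix $R\ge1$. The field $u-a$ is uniformly Lipschitz in $x$. The flow maps up to time $R$ thus have a Lipschitz constant $\Gamma$ that does not depend on $y$. They move points by at most $(\nu+1)R$.

Partition $B_{(\nu+2)R}$ into finitely many cells of diameter at most $1/(2\Gamma)$. At one point of each cell of $\rho$-mass $m$, place $\lceil Km\rceil$ guides, where $K$ is large. At any time, the preimage of $B_{1/2}$ under the flow lies in $B_{(\nu+2)R}$ and has mass $m_0=\int_{B_{1/2}}\rho$. All guides from cells meeting this preimage have offsets in $B_1$.

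We obtain a scheme with $k\ge Km_0$. For large $K$ it has $N\le CKR^{d-\beta}$, with $C$ independent of $R$. Lemma~\ref{lem:comp} applies to every $\alpha>d-\beta$, and we let $\eta\to0$.
\end{proof}

Applying Theorems~\ref{thm:linear} and \ref{thm:mirror} with the speeds $(\nu,0)$ in place of $(v_A,v_T)$ gives strategies that use only $|\dot x_A|\le\nu$. Both upper bounds therefore remain valid for a maneuvering deck that translates with any unknown, time-varying velocity of norm at most $v_T$.

\section{GAME OF KIND}

The preceding results divide the parameters $(v_A,v_T)$ into three regions.

\begin{theorem}[Critical Speed]\label{thm:main}
There is a speed $v_c$, depending only on $d$ and $v_T$, such that the following hold for every deck as $r\to0$.
\begin{enumerate}
\item[(a)] If $\nu\le1$, then $N^*(r)=1$.
\item[(b)] If $\nu>1$ and $v_A<v_c$, then $N^*(r)=r^{-1+o(1)}$.
\item[(c)] If $v_A>v_c$, then $1<\alpha_-\le\alpha_+<d$.
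\end{enumerate}
The critical speed satisfies
\begin{equation}\label{eq:vc}
\max\{1,\,1+\varepsilon_d-v_T\}\le v_c\le\sqrt{1+(1-v_T)_+^2}.
\end{equation}
In particular, $1<v_c\le\sqrt2$ if $v_T=0$, and $v_c=1$ if $v_T\ge1$. If $\nu>1$ and $v_A$ is at most the lower bound in \eqref{eq:vc}, then $N^*(r)=\Theta(1/r)$. Finally, for fixed $d$ and $v_T$, we have $\alpha_-=\alpha_+$ for all but countably many $v_A$, and $d-\alpha_\pm=\Theta(1/v_A)$ as $v_A\to\infty$.
\end{theorem}

\begin{proof}
Fix $w$. We first show that for any two decks $\T,\T'$,
\begin{equation}\label{eq:compare}
\alpha_+(v_A,\T)\le\alpha_-(v_A',\T')\qquad\text{whenever }v_A<v_A' .
\end{equation}
Choose $\eta$ with $(U+B_\eta)/(1-\eta)\subset B(-w,v_A')$. Paths that are admissible for $v_A'$ and start at a fixed interior point of $\T'$ stay in a compact interior ball for some time $t_0>0$. By Lemma~\ref{lem:hover}, a winning team for $(v_A',\T')$ tracks them within $2r$. Slow time down by the factor $1-\eta$, and scale space and time by $1/(2r)$. The team becomes a scheme with $k=1$ and $R=t_0/(2r(1-\eta))$. Lemma~\ref{lem:comp} now applies to every $\alpha>\alpha_-(v_A',\T')$, which proves \eqref{eq:compare}.

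Define $v_c=\sup\{v_A:\alpha_-\le1\}$. By \eqref{eq:compare} it does not depend on the deck, and hence not on the direction of $w$. Also by \eqref{eq:compare}, $\alpha_+\le1$ for $v_A<v_c$. Together with Theorem~\ref{thm:straight}, this gives (b). Part (a) was shown in Sec.~\ref{sec:form}.

The lower bound in \eqref{eq:vc} and the order $\Theta(1/r)$ follow from \eqref{eq:row} and Theorems~\ref{thm:straight} and \ref{thm:linear}. The upper bound is Theorem~\ref{thm:branch}(a). Part (c) follows from the definition of $v_c$ and Theorem~\ref{thm:mirror}. By \eqref{eq:compare}, $\alpha_-=\alpha_+$ wherever the monotone function $\alpha_-$ is continuous. The last claim combines Theorems~\ref{thm:branch}(b) and \ref{thm:mirror}.
\end{proof}

The relays arrange the defenders according to the attacker's past headings. The next result shows that some dependence on the past is necessary: a formation determined by the attacker's position alone never achieves exponent $1$.

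\begin{proposition}[Position-Only Formations]
Let $v_T=0$ and $v_A>1$. Suppose that $N$ defenders track every admissible path in a fixed ball within $r$, and that the unordered list of their positions is a function $F(z)$ of the current point $z$. Then $N\ge cr^{-\alpha}$ for all small $r$, where $c>0$ and $\alpha>1$ do not depend on $r$ or $F$.
\end{proposition}

\begin{proof}
Scale the ball to $B_2$. Straight runs show that $F$ is continuous up to relabeling. For $R_j=3^jr\le1$, put
\begin{equation*}
m_j=\frac1{R_j}\int_{B_{1+R_j}}\#\{y\in F(z):|y-z|\le R_j\}\,dz .
\end{equation*}
Below, $c$ and $C$ denote positive constants depending on $d$ and $\nu$. Tracking gives $m_0\ge c/r$.

Fix a unit vector $u$, and run at speed $\nu$ along a chord of $B_{1+R_{k+1}}$ in direction $u$. For each defender, $(y-z)\cdot u$ decreases at rate at least $\nu-1$. So $|(y-z)\cdot u|\le r$ holds on a length at most $2\nu r/(\nu-1)$ of the chord. A defender within $R_k$ of some $z\in B_{1+R_k}$ remains within $R_{k+1}$ over the next length $R_k$. Summing over defenders and integrating over chords gives
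\begin{multline*}
\int_{B_{1+R_k}}\#\{y\in F(z):|y-z|\le R_k,\\ |(y-z)\cdot u|\le r\}\,dz\le Cr\,m_{k+1}.
\end{multline*}
Since $d\ge2$, a uniformly random $u$ satisfies $|x\cdot u|\le r$ with probability at least $c\min\{1,r/|x|\}$. This is at least a constant times $\sum_{j:R_j\ge|x|}r/R_j$. Averaging over $u$ yields $m_{k+1}\ge c\sum_{j\le k}m_j$, so $m_k\ge c(1+c)^{k-1}m_0$ for $k\ge1$. For the largest $k$ with $R_k\le1$ we have $m_k\le CN$, and the claim follows.
\end{proof}

\section{EXAMPLES}

Take $d=2$ and $v_T=0.2$, the target speed simulated in \cite{Das}. For $v_A=0.7$, one defender wins. For $v_A=0.9$, the team size is $\Theta(1/r)$. For $v_A=1.3>\sqrt{1.64}$, the attacker is above the critical speed, and $1<\alpha_-\le\alpha_+\le1.2$. A static cover has exponent $2$.

The results also apply to the grid game of \cite{Spy,Gillott}. A spy is placed on the $m\times m$ grid, and then the guards are placed. In each turn the spy moves along at most $s$ edges, and then each guard moves along at most one. The guards \emph{cover} the spy if one of them is on its vertex after every turn.

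\begin{corollary}[Grids]
For fixed $s\ge2$, the spy can be covered by $m^{2-2/(\sqrt2s+1)+o(1)}$ guards. For $s=2$, $O(m^{1.478})$ guards suffice.
\end{corollary}

\begin{proof}
Interpolate the spy's moves linearly, so that its speed is at most $s$. Place the grid in the middle of a square deck of side $3m$. Apply Theorem~\ref{thm:mirror} and Lemma~\ref{lem:hover} with $\nu=\sqrt2s$. After rescaling, the stated number of points of speed $1/\sqrt2$ can track the spy within distance $2$.

Each point moves at most $1$ per turn in the $\ell^1$ norm. A guard on $\mathbb Z^2$ can stay within $\ell^1$ distance $2$ of it, because one step reduces any such distance of at least $2$ by $1$. Replace this guard by a rigid $9\times9$ block centered on it. After every turn some block contains the spy's vertex. Finally, project all guards onto the grid coordinatewise.
\end{proof}

\section{CONCLUSIONS}

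This paper examined how many attached defenders a translating convex deck needs when the attacker can outrun them. Below a critical speed, a deck of any dimension has the same growth exponent as a line segment. Above it, the exponent lies strictly between $1$ and $d$. The critical speed exceeds the defenders' speed on a stationary deck, and equals it once the deck moves at least as fast as they do. Its exact value for $v_T<1$ and the exact exponent above it remain open, as does whether the order is exactly $1/r$ throughout the subcritical range. Defenders with bounded acceleration or limited sensing are natural next cases.

\end{document}
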